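# GENERIC AND EXACT VALIDITY OF THE PROPER SUBDIFFERENTIAL FORMULA FOR THE DIFFERENCE OF TWO VECTOR MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula of Ed-dahdah, Laghdir, Mabrouk and Ammar expresses the approximate proper subdifferential of $K_1-K_2$ as an intersection of star differences. We show that it can fail under its stated hypotheses, and we determine the size of the failure. Under the same hypotheses on $K_2$, and for any $K_1$, convex or not, with $\operatorname{dom}K_1\subseteq\operatorname{dom}K_2$, either the proper subdifferential is empty or the two sides differ by a nowhere dense set of operators. This set is porous in normed spaces, and in finite dimensions it lies in finitely many Lipschitz hypersurfaces. We also obtain two characterizations when the range has finite dimension at least two and is ordered by a closed pointed solid cone. For a continuous convex $K_2$ on a normed space, the exceptional set is always nowhere dense if and only if $K_2$ is Lipschitz. For a star lower semicontinuous convex $K_2$ on a locally convex space, whose domain is the whole space or is finite-dimensional, the exceptional set is always empty if and only if $K_2$ is piecewise affine. The results are applied to constrained DC programming.

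**Keywords.** Approximate Pareto subdifferential; DC programming; Porous set; Proper efficiency; Star difference.

**2020 Mathematics Subject Classification.** 90C29, 90C26, 90C46.

## 1. Introduction

Although a difference of convex (DC) functions is nonconvex in general, its global minimizers can be recognized with the tools of convex analysis. In [1], Hiriart-Urruty characterized them by inclusions between approximate subdifferentials. In [2], Martínez-Legaz and Seeger gave the corresponding formula for the approximate subdifferential of a difference. Several vector versions are available. In [3], El Maghri characterized approximate weak efficiency for a difference of vector mappings. In [4], El Maghri and Sellak treated approximate efficiency in the same way. In [5], Gutiérrez et al. introduced a Henig-type notion of approximate proper efficiency and studied it for difference problems. In [6], Ammar et al. obtained a formula for the strong approximate subdifferential.

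Our starting point is the main result of Ed-dahdah et al. [7, Theorem 3.1]. For star lower semicontinuous convex mappings $K_1,K_2:X\to W\cup\{+\infty_W\}$, with $K_2$ regularly subdifferentiable at $x_0$, it states that

$$\partial^\sigma_\varepsilon(K_1-K_2)(x_0)=\bigcap_{\mu\in W_+}\big\{A\in L(X,W):A+\partial^s_\mu K_2(x_0)\subseteq\partial^\sigma_{\mu+\varepsilon}K_1(x_0)\big\}\tag{1.1}$$

in the weak sense ($\sigma=w$) and in the proper sense ($\sigma=p$). In the proof, the multiplier supplied by scalarization depends on $\mu$ and on the subgradient of $K_2$, but from [7, (3.5)] onward it is treated as fixed. The weak formula can be recovered from [3], as Proposition 3.1 shows. The proper formula is false, even for polynomial mappings from $\mathbb R$ to $\mathbb R^2$ (Example 3.1).

We replace the proper formula by the following results, in which $\operatorname{dom}K_1\subseteq\operatorname{dom}K_2$.

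- Under the hypotheses of [7] on $K_2$, and with no convexity or semicontinuity of $K_1$, formula (1.1) holds up to a nowhere dense set whenever its left-hand side is nonempty (Theorem 3.1). In finite dimensions, the exceptional set lies in $\dim X+1$ Lipschitz hypersurfaces, and it can have codimension one.
- Let $2\le\dim W<\infty$, let $W_+$ be closed, and let $K_2$ be continuous and convex on a normed space. Then (1.1) always holds up to a nowhere dense set exactly when $K_2$ is Lipschitz. Otherwise its left-hand side can be empty while its right-hand side contains any prescribed ball (Theorem 3.2).
- For the same $W$, let $K_2$ be convex and star lower semicontinuous on a locally convex space, with full or finite-dimensional domain. Then (1.1) always holds exactly when $K_2$ is piecewise affine (Theorem 4.1).

The last two results require no regular subdifferentiability. We do not settle them for infinite-dimensional $W$, nor the last one for other domains.

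Section 2 contains notation and auxiliary lemmas. Section 3 deals with generic validity, and Section 4 with exact validity. Section 5 gives the consequences for constrained DC programming.

## 2. Preliminaries

Throughout, $X\ne\{0\}$ is a real Hausdorff locally convex space and $W\neq\{0\}$ is a real Hausdorff topological vector space. The space $W$ is ordered by a pointed convex cone $W_+$, and $e\in\operatorname{int}W_+$ is fixed. We write $W_+^*$ for the cone of continuous linear functionals that are nonnegative on $W_+$, and $(W_+^*)^\circ$ for those that are positive on $W_+\setminus\{0\}$. We assume that $(W_+^*)^\circ\ne\emptyset$, since otherwise every proper subdifferential is empty. Put $W_+^w:=W_+^*\setminus\{0\}$ and $W_+^p:=(W_+^*)^\circ$.

The space $L(X,W)$ of continuous linear operators carries the topology of uniform convergence on bounded sets. For $x^*\in X^*$, the operator $x\mapsto x^*(x)e$ is denoted by $x^*\otimes e$.

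A mapping $K:X\to W\cup\{+\infty_W\}$ belongs to $\Gamma_0(X,W_+)$ if it has nonempty domain, is $W_+$-convex, and is star lower semicontinuous. The last condition means that $w^*\circ K$, taken as $+\infty$ outside $\operatorname{dom}K$, is lower semicontinuous for every $w^*\in W_+^w$.

Let $\mathcal U_w:=\{\operatorname{int}W_+\}$, and let $\mathcal U_p$ be the family of open convex cones $U$ with $W_+\setminus\{0\}\subseteq U$ and $0\notin U$. For $\sigma\in\{w,p\}$, we call a set $T\subseteq W$ *$\sigma$-nonnegative* if $T\cap(-U)=\emptyset$ for some $U\in\mathcal U_\sigma$. A mapping is $\sigma$-nonnegative if the set of its finite values is. For $x_0\in\operatorname{dom}K$ and $\varepsilon\in W$, set

$$\partial^s_\varepsilon K(x_0):=\{A\in L(X,W):K(x)-K(x_0)-A(x-x_0)+\varepsilon\in W_+,\ \forall x\in\operatorname{dom}K\},$$

$$\partial^\sigma_\varepsilon K(x_0):=\{A\in L(X,W):K-K(x_0)-A(\cdot-x_0)+\varepsilon\text{ is }\sigma\text{-nonnegative}\}.$$

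These are the subdifferentials of [7, 8]. There, following Henig [9], properness means avoiding $-(\hat W_+\setminus(-\hat W_+))$ for a convex cone $\hat W_+\ne W$ whose interior contains $W_+\setminus\{0\}$. One passes between the two definitions by taking $U=\operatorname{int}\hat W_+$ and $\hat W_+=U\cup\{0\}$.

Every $U\in\mathcal U_w\cup\mathcal U_p$ satisfies $U+W_+\subseteq U$. We use the functional of Gerth and Weidner [10],

$$\xi_U(y):=\inf\{t\in\mathbb R:te-y\in U\}.$$

It is finite, continuous, sublinear and $W_+$-nondecreasing, and

$$\xi_U(y+te)=\xi_U(y)+t,\qquad\{\xi_U<0\}=-U.$$

We write $\xi$ for $\xi_{\operatorname{int}W_+}$.

**Lemma 2.1.** *Let $\emptyset\ne T\subseteq W$.*

(a) *$T$ is $p$-nonnegative if some continuous sublinear functional $\zeta$ is nonnegative on $T$ and negative on $-W_+\setminus\{0\}$. In particular, this holds if some $w^*\in(W_+^*)^\circ$ is nonnegative on $T$. The latter condition is also necessary when $T+W_+$ is convex.*

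(b) *If $T$ is $\sigma$-nonnegative, so is $T+W_+$. Finite unions of $p$-nonnegative sets are $p$-nonnegative.*

(c) *If $y_n\in T$, $t_n>0$ and $y_n/t_n\to-u$ with $u\in W_+\setminus\{0\}$, then $T$ is not $p$-nonnegative.*

*Proof.* For (a), take $U=\{y:\zeta(-y)<0\}$. For the necessity, separate $T+W_+$ from $-U$, and note that a nonzero functional which is nonnegative on the open set $U$ is positive there. Part (b) holds because $U+W_+\subseteq U$ and $\mathcal U_p$ is closed under finite intersections. In (c), each $U\in\mathcal U_p$ is a neighborhood of $u$, so $y_n\in-U$ for large $n$. ∎

Some of our results use the hypothesis

$$(\mathcal F)\qquad 2\le m:=\dim W<\infty\quad\text{and}\quad W_+\text{ is closed}.$$

**Lemma 2.2.** *Assume $(\mathcal F)$.*

(a) *$W$ can be identified with $\mathbb R^m$ so that $W_+\subseteq\mathbb R^m_+$ and each coordinate vanishes at some point of $W_+\setminus\{0\}$.*

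(b) *For every $\bar y\ne0$, there are $v\in\operatorname{int}W_+$ and $w^*\in W_+^*$ such that $w^*(v)=1$ and $u:=\bar y-w^*(\bar y)v\in W_+\setminus\{0\}$.*

*Proof.* (a) The cone $W_+^*$ is closed, pointed and solid, so generators of its extreme rays contain a basis of $W^*$. Since $m\ge2$, these functionals lie on the boundary of $W_+^*$. Hence each vanishes somewhere on $W_+\setminus\{0\}$. Use them as coordinates.

(b) Choose $v\in\operatorname{int}W_+$ not parallel to $\bar y$. The line $\bar y+\mathbb Rv$ meets $W_+$ in a closed half-line, whose endpoint $u$ is a nonzero boundary point of $W_+$. Take $w^*\in W_+^*$ with $w^*(u)=0$ and $w^*(v)=1$. ∎

Under $(\mathcal F)$ we always use these coordinates. Their sum $\pi$ belongs to $(W_+^*)^\circ$.

Let $\mathcal M(K)$ be the set of continuous affine mappings $a:X\to W$ with $a\le_{W_+}K$ on $\operatorname{dom}K$. For any $x_0\in\operatorname{dom}K$, its elements are exactly the mappings

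$$a=K(x_0)-\mu+B(\cdot-x_0),\qquad\mu\in W_+,\quad B\in\partial^s_\mu K(x_0).\tag{2.1}$$

We call $K$ *$\sigma$-regular at $x_0$* if it is $\sigma$-regular $\lambda$-subdifferentiable there for every $\lambda\ge0$, in the sense of [7, 8]. That is, for $w^*\in W_+^\sigma$, the set $\partial_\lambda(w^*\circ K)(x_0)$ is the union of the sets $w^*\circ\partial^s_\mu K(x_0)$ over $\mu\in W_+$ with $w^*(\mu)=\lambda$, where $\mu=0$ if $\lambda=0$. The hypothesis used in [3] (see also [4, Theorem 2]) is

$$(\mathcal H)\qquad\partial^s_\eta K(x)\ne\emptyset\quad\text{for all }x\in\operatorname{dom}K\text{ and }\eta\in\operatorname{int}W_+.$$

Part (b) of the next lemma is classical (cf. Zowe [11]).

**Lemma 2.3.** (a) *If $K\in\Gamma_0(X,W_+)$ is $w$-regular or $p$-regular at some $x_0\in\operatorname{dom}K$, then $K$ satisfies $(\mathcal H)$.*

(b) *If $(\mathcal F)$ holds, $X$ is normed, and $K:X\to W$ is continuous and $W_+$-convex, then $\partial^s_0K(x)\ne\emptyset$ for all $x$. In particular, $K$ satisfies $(\mathcal H)$.*

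*Proof.* (a) Fix $x\in\operatorname{dom}K$ and consider the convex set $Q:=\{K(x)-a(x):a\in\mathcal M(K)\}\subseteq W_+$. Let $q\in(W_+^*)^\circ$. By regularity and (2.1), every continuous affine minorant of $q\circ K$ has the form $q\circ a$ with $a\in\mathcal M(K)$. As $q\circ K$ is the supremum of these minorants, $Q\ne\emptyset$ and $\inf q(Q)=0$.

Suppose that $Q$ misses $\eta-\operatorname{int}W_+$ for some $\eta\in\operatorname{int}W_+$. Separation gives $w^*\in W_+^w$ with $\inf w^*(Q)\ge w^*(\eta)>0$. Then $w^*+q\in(W_+^*)^\circ$ has positive infimum on $Q$, a contradiction. So $K(x)-a(x)\le_{W_+}\eta$ for some $a\in\mathcal M(K)$, and the linear part of $a$ lies in $\partial^s_\eta K(x)$.

(b) The coordinates of $K$ are continuous and convex, so $K$ is Lipschitz near $x$, say with constant $L$. Let $Y\ni x$ be a finite-dimensional subspace. The restriction $K|_Y$ is differentiable on a dense set, and its derivatives are strong subgradients because $W_+$ is closed. Passing to a limit gives $B_Y\in\partial^s_0(K|_Y)(x)$ with $\|B_Y\|\le L$. The pointwise limit of the $B_Y$ along an ultrafilter refining the inclusion order of the subspaces $Y$ belongs to $\partial^s_0K(x)$. ∎

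## 3. Generic Validity of the Formula for the Approximate Proper Subdifferential

Fix $K_2:X\to W\cup\{+\infty_W\}$ and $x_0\in\operatorname{dom}K_2$. A mapping $K_1$ is *admissible* if $x_0\in\operatorname{dom}K_1\subseteq\operatorname{dom}K_2$. The difference $K_1-K_2$ is then defined on $\operatorname{dom}K_1$ and is $+\infty_W$ elsewhere. Denote the right-hand side of (1.1) by $\mathcal R^\sigma_\varepsilon$, and put

$$\mathcal P_\varepsilon:=\partial^p_\varepsilon(K_1-K_2)(x_0),\qquad\Delta_\varepsilon:=\mathcal R^p_\varepsilon\setminus\mathcal P_\varepsilon.$$

For $A\in L(X,W)$ and $x\in\operatorname{dom}K_1$, let

$$H_A(x):=(K_1-K_2)(x)-(K_1-K_2)(x_0)-A(x-x_0)+\varepsilon.$$

Thus $A\in\partial^\sigma_\varepsilon(K_1-K_2)(x_0)$ means that $H_A$ is $\sigma$-nonnegative. By (2.1),

$$A\in\mathcal R^\sigma_\varepsilon\iff H_A+K_2-a\text{ is }\sigma\text{-nonnegative for every }a\in\mathcal M(K_2).\tag{3.1}$$

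The first inclusion below is the valid half of [7, Theorem 3.1]. The equality is El Maghri's criterion [3] applied to $K_1-A$.

**Proposition 3.1.** *Let $K_1$ be admissible and $\varepsilon\in W$. Then $\mathcal P_\varepsilon\subseteq\mathcal R^p_\varepsilon\subseteq\mathcal R^w_\varepsilon$. If $K_2$ satisfies $(\mathcal H)$, then $\mathcal R^w_\varepsilon=\partial^w_\varepsilon(K_1-K_2)(x_0)$.*

*Proof.* By (3.1) and Lemma 2.1(b), $\partial^\sigma_\varepsilon(K_1-K_2)(x_0)\subseteq\mathcal R^\sigma_\varepsilon$. Moreover, $p$-nonnegative sets are $w$-nonnegative. If $H_A(x)=-2\eta$ with $\eta\in\operatorname{int}W_+$, then $(\mathcal H)$ gives $a\in\mathcal M(K_2)$ with $K_2(x)-a(x)=\eta$. Hence $A\notin\mathcal R^w_\varepsilon$. ∎

In view of Lemma 2.3(a), the weak formula of [7] holds for every admissible $K_1$. The proper formula says that $\Delta_\varepsilon=\emptyset$, and the following example refutes it.

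**Example 3.1.** Let $X=\mathbb R$, $W=\mathbb R^2$, $W_+=\mathbb R^2_+$, $x_0=0$, $\varepsilon=0$, and

$$K_1(x)=(0,x^4),\qquad K_2(x)=(x^2,0).$$

Then $\partial^s_\mu K_2(0)=[-2\sqrt{\mu_1},2\sqrt{\mu_1}]\times\{0\}$. For $w^*=(\alpha,\beta)$ with $\alpha,\beta>0$,

$$\partial_\lambda(w^*\circ K_2)(0)=[-2\sqrt{\alpha\lambda},2\sqrt{\alpha\lambda}]=w^*\circ\partial^s_{(\lambda/\alpha,0)}K_2(0).$$

So $K_2$ is $p$-regular at $0$, and all the hypotheses of [7, Theorem 3.1] hold. Since $H_0(x)/x^2\to(-1,0)$ as $x\to0$, Lemma 2.1(c) gives $0\notin\mathcal P_0$.

The mappings in (3.1) are $x\mapsto(\mu_1-bx,\ x^4+\mu_2)$ with $|b|\le2\sqrt{\mu_1}$. If $\mu_1=0$, their values lie in $W_+$. If $\mu_1>0$, the functional $(1,16/\mu_1)$ is nonnegative on their values. Indeed, $bx>\mu_1$ forces $|x|>\sqrt{\mu_1}/2$, and then $16x^4/\mu_1\ge2\sqrt{\mu_1}|x|\ge bx$. Therefore $0\in\Delta_0$.

A subset $E$ of a normed space is *uniformly porous* if, for some $c>0$, every open ball of radius $t$ centered in $E$ contains an open ball of radius $ct$ disjoint from $E$. A *Lipschitz hypersurface* in a finite-dimensional space is the graph of a real Lipschitz function over a hyperplane. We now state the first main result.

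**Theorem 3.1.** *Let $K_2$ satisfy $(\mathcal H)$, let $K_1$ be any admissible mapping, and let $\varepsilon\in W$. Assume one of the following conditions:*

(C1) *$\partial^p_\varepsilon(K_1-K_2)(x_0)\ne\emptyset$;*

(C2) *$\partial^s_0K_2(x_0)\ne\emptyset$, and there is a continuous seminorm $\rho_0$ such that $K_2(x)-K_2(x_0)\le_{W_+}\rho_0(x-x_0)e$ for all $x\in\operatorname{dom}K_1$.*

*Then the following statements hold.*

(i) *$\Delta_\varepsilon$ is nowhere dense, and*

$$\operatorname{int}\partial^p_\varepsilon(K_1-K_2)(x_0)=\operatorname{int}\bigcap_{\mu\in W_+}\big\{A:A+\partial^s_\mu K_2(x_0)\subseteq\partial^p_{\mu+\varepsilon}K_1(x_0)\big\}.$$

(ii) *If $X$ and $W$ are normed, then $\Delta_\varepsilon$ is uniformly porous, with a constant depending only on the ordered normed space $W$.*

(iii) *If $n=\dim X$ and $\dim W$ are finite, then $\Delta_\varepsilon$ lies in the union of $n+1$ Lipschitz hypersurfaces. In particular, it has Lebesgue measure zero.*

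*Proof.* We may assume that $\mathcal R^p_\varepsilon\ne\emptyset$. Write $h=x-x_0$. For $U\in\mathcal U_p$ and $B\in L(X,W)$, the function

$$|h|_{B,U}:=\max\{\xi_U(Bh),\xi_U(-Bh)\}$$

is a continuous seminorm. We first find $U\in\mathcal U_p$ and a continuous seminorm $\rho_1$ such that

$$\xi_U(H_0(x))\ge-\rho_1(h),\qquad\forall x\in\operatorname{dom}K_1.\tag{3.2}$$

Under (C1), take $A_0\in\mathcal P_\varepsilon$ and $U\in\mathcal U_p$ with $\xi_U\circ H_{A_0}\ge0$. Sublinearity gives (3.2) with $\rho_1=|\cdot|_{A_0,U}$.

Under (C2), take $A_0\in\mathcal R^p_\varepsilon$ and $B_0\in\partial^s_0K_2(x_0)$. Then $B:=A_0+B_0\in\partial^p_\varepsilon K_1(x_0)$. So, for some $U\in\mathcal U_p$, the mapping $y(x):=K_1(x)-K_1(x_0)-Bh+\varepsilon$ satisfies $\xi_U\circ y\ge0$. Since

$$H_0(x)\ge_{W_+}y(x)+Bh-\rho_0(h)e,$$

inequality (3.2) holds with $\rho_1=\rho_0+|\cdot|_{B,U}$.

(i) By Proposition 3.1, $\mathcal R^w_\varepsilon=\{A:\xi\circ H_A\ge0\}$, and this set is closed. Let $A\in\operatorname{int}\mathcal R^w_\varepsilon$ and $\rho:=\rho_1+|\cdot|_{A,U}$. By (3.2),

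$$\xi_U(H_A(x))\ge-\rho(h).\tag{3.3}$$

The set $\{x^*\otimes e:|x^*|\le\rho\}$ is bounded in $L(X,W)$. Hence there is $\delta>0$ such that $A+\delta x^*\otimes e\in\mathcal R^w_\varepsilon$ whenever $|x^*|\le\rho$. Given $x\in\operatorname{dom}K_1$, the Hahn–Banach theorem provides such an $x^*$ with $x^*(h)=\rho(h)$. It follows that

$$\xi(H_A(x))\ge\delta\rho(h).\tag{3.4}$$

By (3.3) and (3.4), the continuous sublinear functional $\xi+\delta\xi_U$ is nonnegative on the values of $H_A$. It is negative on $-W_+\setminus\{0\}$, so $A\in\mathcal P_\varepsilon$ by Lemma 2.1(a). We have proved that

$$\operatorname{int}\mathcal R^w_\varepsilon\subseteq\mathcal P_\varepsilon\subseteq\mathcal R^p_\varepsilon\subseteq\mathcal R^w_\varepsilon.$$

Thus the interiors coincide, and $\Delta_\varepsilon$ lies in the boundary $E$ of the closed set $\mathcal R^w_\varepsilon$. This proves (i). For the remaining assertions, we may assume that $E\ne\emptyset$.

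(ii) Normalize $\|e\|=1$, and choose $r\in(0,1]$ such that the open ball of center $e$ and radius $r$ lies in $W_+$. If $A'\notin\mathcal R^w_\varepsilon$, then $H_{A'}(x)\in-\operatorname{int}W_+$ for some $x$. Here $x\ne x_0$, because $H_{A'}(x_0)=\varepsilon$ does not depend on $A'$ and $\mathcal R^w_\varepsilon\neq\emptyset$. Fix such an $x$ and put $d(A'):=(x-x_0)/\|x-x_0\|$. Then

$$B\,d(A')\in W_+\ \Longrightarrow\ A'+B\notin\mathcal R^w_\varepsilon.\tag{3.5}$$

Let $A\in E$ and $t>0$. Choose $A'\notin\mathcal R^w_\varepsilon$ with $\|A'-A\|<t$, and $x^*$ with $\|x^*\|=x^*(d(A'))=1$. By (3.5), the open ball of center $A'+t\,x^*\otimes e$ and radius $rt$ misses $\mathcal R^w_\varepsilon$. It lies in the ball of center $A$ and radius $3t$. So (ii) holds with $c=r/3$.

(iii) Choose nonzero functionals $x_0^*,\dots,x_n^*$ such that $\max_jx_j^*(d)\ge1$ for every unit vector $d$. The vertices of a sufficiently large simplex about the origin of $X^*$ have this property. Let $E_j$ be the set of those $A\in E$ which are limits of operators $A_k\notin\mathcal R^w_\varepsilon$ with $x_j^*(d(A_k))\ge1$. Then $E=E_0\cup\dots\cup E_n$.

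Put $T_j:=x_j^*\otimes e$. If $A\in E_j$ and $\|B\|<rt$, then $(A-A_k+tT_j+B)\,d(A_k)\in W_+$ for large $k$. Hence $A+tT_j+B\notin\mathcal R^w_\varepsilon$ by (3.5).

Let $L_j$ be a hyperplane of $L(X,W)$ complementary to $\mathbb RT_j$. Since $E_j\subseteq\mathcal R^w_\varepsilon$, any two points $B_1+t_1T_j$ and $B_2+t_2T_j$ of $E_j$, with $B_1,B_2\in L_j$, satisfy

$$r|t_1-t_2|\le\|B_1-B_2\|.$$

So $E_j$ is the graph of a Lipschitz function on a subset of $L_j$, and this function has a Lipschitz extension to $L_j$. ∎

By Lemma 2.3(a), the hypotheses of [7] on $K_2$ imply $(\mathcal H)$. Under those hypotheses, therefore, either $\mathcal P_\varepsilon$ is empty or (1.1) holds up to a nowhere dense set. The next example shows that the codimension in (iii) is optimal.

**Example 3.2.** Let $X=\mathbb R^n$ be Euclidean, $W=\mathbb R^m$ with $m\ge2$, and $W_+=\mathbb R^m_+$. The function $g(x)=\|x\|-\log(1+\|x\|)$ is convex and Lipschitz. Take $x_0=0$ and

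$$K_2=(g,0,\dots,0),\qquad K_1=(g+\|\cdot\|,0,\dots,0),\qquad\varepsilon=(1,0,\dots,0).$$

Then $(\mathcal H)$ and (C2) hold. Let the rows of $A$ satisfy $\|A_1\|=1$ and $\langle A_i,A_1\rangle>0$ for $i\ge2$. As $t\to\infty$, the vector $H_A(tA_1)/t$ tends to a point of $-W_+\setminus\{0\}$. Hence $A\notin\mathcal P_\varepsilon$.

Every affine minorant $c$ of $g$ has a slope of norm less than $1$, so $1+g-c\ge\delta(1+\|\cdot\|)$ for some $\delta>0$. For $a\in\mathcal M(K_2)$, the first coordinate of $H_A+K_2-a$ therefore has a lower bound of this form, and the other coordinates are affine. Thus the functional $(N,1,\dots,1)$ is nonnegative on this mapping for large $N$. Consequently $A\in\Delta_\varepsilon$, and $\Delta_\varepsilon$ contains a smooth manifold of dimension $mn-1$.

We next determine the continuous convex mappings $K_2$ for which the formula is generically valid whatever $K_1$ is.

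**Theorem 3.2.** *Assume $(\mathcal F)$. Let $X$ be normed, $K_2:X\to W$ be continuous and $W_+$-convex, and $x_0\in X$.*

(i) *If $K_2$ is Lipschitz on $X$, then the conclusions of Theorem 3.1 hold for every admissible $K_1$ and every $\varepsilon\in W$.*

(ii) *If $K_2$ is not Lipschitz on $X$, then for every $M>0$ there is a continuous $W_+$-convex mapping $K_1:X\to W$ such that, for all $\varepsilon\in W_+$,*

$$\mathcal P_\varepsilon=\emptyset\qquad\text{and}\qquad\{A:\|A\|\le M\}\subseteq\mathcal R^p_\varepsilon.$$

*Proof.* In case (i), Lemma 2.3(b) and the fact that $e\in\operatorname{int}W_+$ give $(\mathcal H)$ and (C2).

For (ii), we may assume that $x_0=0$ and $K_2(0)=0$. A finite convex function bounded above by $C\|\cdot\|$ is $C$-Lipschitz. Applying this to the coordinates of $K_2$, we find $x_n\neq0$ such that $t_n:=\|K_2(x_n)\|$ satisfies $t_n/\|x_n\|\to\infty$. As $K_2$ is Lipschitz near $0$, the norms $\|x_n\|$ stay away from $0$. Hence $t_n\to\infty$. Along a subsequence, $K_2(x_n)/t_n\to\bar y\ne0$.

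Take $v,w^*,u$ from Lemma 2.2(b), put $N:=1+M\|w^*\|$, and define

$$K_1(x):=\big(w^*(K_2(x))+N\|x\|\big)v.$$

This mapping is continuous and $W_+$-convex. For all $A$ and $\varepsilon$,

$$H_A(x_n)/t_n\to w^*(\bar y)v-\bar y=-u,$$

so $\mathcal P_\varepsilon=\emptyset$.

Now let $\|A\|\le M$, $\varepsilon,\mu\in W_+$ and $B\in\partial^s_\mu K_2(0)$. Put $y(x):=K_1(x)-(A+B)x+\mu+\varepsilon$. Then

$$w^*(y(x))=w^*(K_2(x)-Bx+\mu)+N\|x\|-w^*(Ax)+w^*(\varepsilon)\ge\|x\|.$$

Since $w^*\circ K_2$ has a subgradient at $0$, there is $C>0$ with $\pi(y(x))\ge-C\|x\|$ for all $x$. So $\pi+Cw^*\in(W_+^*)^\circ$ is nonnegative on $y(X)$. Thus $A+B\in\partial^p_{\mu+\varepsilon}K_1(0)$, and $A\in\mathcal R^p_\varepsilon$. ∎

## 4. Exact Validity of the Formula for the Approximate Proper Subdifferential

We call $K_2$ *piecewise affine* if there are finitely many $a_1,\dots,a_k\in\mathcal M(K_2)$ such that $K_2(x)\in\{a_1(x),\dots,a_k(x)\}$ for every $x\in\operatorname{dom}K_2$. The domain itself need not be polyhedral.

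**Theorem 4.1.** *Assume $(\mathcal F)$. Let $K_2\in\Gamma_0(X,W_+)$ and $x_0\in D:=\operatorname{dom}K_2$. Suppose that $D=X$ or that $D$ lies in a finite-dimensional subspace. The following statements are equivalent.*

(i) *$K_2$ is piecewise affine.*

(ii) *Formula (1.1) with $\sigma=p$ holds for every admissible $K_1$ and every $\varepsilon\in W$.*

(iii) *Formula (1.1) with $\sigma=p$ holds for every admissible $K_1\in\Gamma_0(X,W_+)$ and every $\varepsilon\in W_+$.*

The proof rests on an alternative for mappings that are not piecewise affine. It is in the spirit of Klee's characterizations of polyhedra [12], although it does not use them.

Write $K_2=g=(g_1,\dots,g_m)$. Let $M_i$ be the set of continuous affine minorants of $g_i$, so that $g_i=\sup M_i$. Put $M:=M_1\times\dots\times M_m$, which contains $\mathcal M(K_2)$. A minorant is *exact* at $x\in D$ if it agrees there with the function it minorizes. The minorants exact at $x$ form the sets $M_i(x)$ and $M(x)=\prod_iM_i(x)$. A set $C\subseteq D$ is *finitely covered* if some finite subset of $M$ meets $M(x)$ for every $x\in C$.

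We use the standard fact that a lower semicontinuous convex function is continuous on each segment contained in its domain.

**Lemma 4.1.** *Under the hypotheses of Theorem 4.1, suppose that $K_2$ is not piecewise affine. Then there is a sequence $(x_n)_{n\ge1}$ in $D$ with one of the following properties.*

(A) *There is $b\in M$ which is exact at no $x_n$ and such that, for all $i$ and all $c\in M_i$, one has $c(x_n)\le b_i(x_n)$ for large $n$.*

(B) *There are an index $i$ and a continuous affine function $\ell$, with $\ell(x_n)>0$ for all $n$, such that for every $c\in M_i$ there exist $c'\in M_i$ and $\delta>0$ with $(c'-c)(x_n)\ge\delta\ell(x_n)$ for large $n$.*

*Proof.* We first show that $D$ is not finitely covered. Otherwise, take a minimal finite covering family and a member $b$ of it. There is $y\in D$ at which $b$ is the only exact member. Let $x\in D$. By continuity on $[y,x]$, the same is true at $y_t=(1-t)y+tx$ for small $t>0$. Then

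$$(1-t)b(y)+tb(x)=K_2(y_t)\le_{W_+}(1-t)b(y)+tK_2(x).$$

Thus $b\in\mathcal M(K_2)$. This holds for every member, so $K_2$ is piecewise affine, a contradiction. We now distinguish three cases.

*Case 1: for some finite-dimensional subspace $Y$, the set $C:=D\cap Y$ is not finitely covered.*

There is a sequence $(x_n)$ in $C$ such that each $b\in M$ is exact at $x_n$ for only finitely many $n$. If $M(x)=\emptyset$ for some $x\in C$, take the constant sequence. Otherwise, consider the dense subset of $\operatorname{ri}C$ on which $g|_{\operatorname{aff}C}$ is differentiable. At such a point, every exact $b$ agrees on $\operatorname{aff}C$ with the tangent mapping. If there were only finitely many tangent mappings, finitely many elements of $M$ would cover this dense set. By continuity they would cover $\operatorname{ri}C$, and by continuity on segments they would cover $C$. So we can choose points $x_n$ with pairwise distinct tangent mappings.

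Give $Y\times\mathbb R$ an inner product. Along a subsequence, there are orthonormal vectors $v_1,\dots,v_k$ such that

$$(x_n,1)=\sum_{j=1}^kt_{n,j}v_j,\qquad t_{n,j}>0,\qquad t_{n,j+1}/t_{n,j}\to0.$$

To obtain them, let $v_1$ be a limit of the normalized vectors and subtract the projections on $v_1$. If the remainders vanish along a subsequence, stop. Otherwise, repeat the construction with the remainders in $v_1^\perp$.

For an affine function $c$, let $\hat c$ be the linear form on $Y\times\mathbb R$ with $\hat c(x,1)=c(x)$. Put $M_{i,0}:=M_i$, and let $M_{i,j}$ be the set of maximizers of $c\mapsto\hat c(v_j)$ on $M_{i,j-1}$. Let $c'\in M_{i,j}$ and $c\in M_i\setminus M_{i,j}$, and let $l\le j$ be the first index with $c\notin M_{i,l}$. Then

$$(c'-c)(x_n)/t_{n,l}\to(\hat c'-\hat c)(v_l)>0.\tag{4.1}$$

Suppose that every $M_{i,k}$ is nonempty, and choose $b_i\in M_{i,k}$. All elements of $M_{i,k}$ agree at each $x_n$, and (4.1) applies to the other elements of $M_i$. So (A) holds after finitely many terms are discarded.

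Otherwise, $M_{i,j}=\emptyset\ne M_{i,j-1}$ for some $i,j$. Extend $x\mapsto\langle(x,1),v_j\rangle$ from $Y$ to a continuous affine function $\ell$ on $X$. Then $\ell(x_n)=t_{n,j}$. If $c\in M_{i,j-1}$, choose $c'\in M_{i,j-1}$ with $\hat c'(v_j)>\hat c(v_j)$. If $c\notin M_{i,j-1}$, choose any $c'\in M_{i,j-1}$ and use (4.1). In both situations $(c'-c)(x_n)/\ell(x_n)$ has a limit in $(0,+\infty]$, so (B) holds.

In the remaining cases, $D=X$ and every finite-dimensional subspace is finitely covered. In particular, every $M(x)$ is nonempty.

*Case 2: there is an infinite chain $M(y_0)\supsetneq M(y_1)\supsetneq\cdots$.*

Choose $b^k\in M(y_k)\setminus M(y_{k+1})$. For $k\ge1$, choose $\tau_k\in(0,2^{-k}]$ such that

$$\tau_k\|g(y_k)-b^N(y_k)\|_\infty\le2^{-k}\qquad(0\le N<k).$$

Put $z_n:=y_0+\sum_{k=1}^n\tau_k(y_k-y_0)$. This is a convex combination of $y_0,\dots,y_n$.

Suppose first that $\bigcap_kM_i(y_k)=\emptyset$ for some $i$. Given $c\in M_i$, there is $j\ge1$ with $\gamma:=\tau_j(g_i-c)(y_j)>0$. Take $N\ge j$ with $2^{-N}<\gamma$. Since $b^N$ is exact at $y_0,\dots,y_N$ and $c\le g_i$, we get, for $n\ge N$,

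$$(b_i^N-c)(z_n)\ge\gamma-\sum_{k=N+1}^n\tau_k(g_i-b_i^N)(y_k)\ge\gamma-2^{-N}>0.$$

So (B) holds with $x_n=z_n$ and $\ell=1$.

Otherwise, there is $b\in\bigcap_kM(y_k)$. Put $y_n':=2y_0-y_{n+1}$, choose $s_n\in(0,\frac12]$ with $s_n(g-b)(y_n')\to0$, and set

$$x_n:=(1-s_n)z_n+s_ny_n'.$$

As $b^n-b$ vanishes at $y_0,\dots,y_n$, we have

$$(b^n-b)(x_n)=s_n(g-b^n)(y_{n+1})\in\mathbb R^m_+\setminus\{0\}.$$

So $b$ is not exact at $x_n$. Let $c\in M_i$. If $c$ is exact at every $y_k$, then $c(x_n)=b_i(x_n)$. If not, define $\gamma>0$ as above. For large $n$,

$$(c-b_i)(x_n)\le-\gamma/2+s_n(g_i-b_i)(y_n')<0.$$

Thus (A) holds.

*Case 3: there is no such chain.*

Choose $y$ such that $M(y)$ is minimal for inclusion, and fix $b\in M(y)$. Let $d\in X$. The line $y+\mathbb Rd$ is finitely covered, so $g$ is affine on $[y,y+2\tau d]$ for some $\tau>0$. A minorant that is exact at the midpoint of this segment is exact at $y$. By minimality, $M(y+\tau d)=M(y)\ni b$.

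After translating and subtracting $b$, we may therefore assume that $y=0$, $b=0$, and that the convex set $Z:=\{x:g(x)=0\}$ is absorbing. Let $Z^\circ$ be the set of all linear forms $\phi$ on $X$, continuous or not, with $\phi\le1$ on $Z$. It is convex, and it is compact for pointwise convergence by Tychonoff's theorem. Each $c\in M_i$ is nonpositive on $Z$, and $c=0$ if $c(0)=0$. Hence

$$c=\alpha(\phi-1)\quad\text{for some }\alpha\ge0\text{ and }\phi\in Z^\circ.\tag{4.2}$$

The set $Z^\circ$ has infinitely many extreme points. Otherwise, their common kernel $N$ would have finite codimension. By the Krein–Milman theorem and (4.2), all minorants, and hence $g$, would be invariant under translation by $N$. A finite cover of an algebraic complement of $N$ would then cover $X$.

Let $\phi_\infty$ be an accumulation point of the extreme points, and put $V_0:=Z^\circ$. Inductively, choose an extreme point $\phi_n\in V_{n-1}\setminus\{\phi_\infty\}$ and disjoint relatively open sets $O_n\ni\phi_n$ and $V_n\ni\phi_\infty$ inside $V_{n-1}$. The sets $O_n$ are pairwise disjoint. After discarding at most one of them, we may assume that none contains $0$.

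We now use Choquet's slice argument. By Milman's converse to the Krein–Milman theorem, $\phi_n$ is not in the closed convex hull of $Z^\circ\setminus O_n$. This hull contains $0$. Separation and rescaling therefore give $x_n\in X$ such that

$$\phi_n(x_n)>1,\qquad\phi(x_n)\le1\quad\forall\phi\in Z^\circ\setminus O_n.$$

The first inequality shows that $x_n\notin Z$. The second, together with (4.2), shows that each $c\in M_i$ satisfies $c(x_n)>0$ for at most one $n$. So (A) holds. ∎

*Proof of Theorem 4.1.* Assume (i), with pieces $a_1,\dots,a_k$, and let $A\in\mathcal R^p_\varepsilon$. Every value of $H_A$ is a value of one of the mappings $H_A+K_2-a_j$. By (3.1) and Lemma 2.1(b), $A\in\mathcal P_\varepsilon$. With Proposition 3.1, this gives (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. We construct an admissible $F\in\Gamma_0(X,W_+)$ such that

$$F-a\text{ is }p\text{-nonnegative for every }a\in\mathcal M(K_2),\tag{4.3}$$

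$$F-K_2\text{ is not }p\text{-nonnegative},\tag{4.4}$$

$$\varepsilon:=F(x_0)-K_2(x_0)\in W_+.\tag{4.5}$$

For $K_1=F$ we then have $H_0=F-K_2$. Hence $0\in\Delta_\varepsilon$, and (iii) fails.

*Choice of the sequence.* If $M(x_0)\ne\emptyset$, take $(x_n)$ from Lemma 4.1. If $M_i(x_0)=\emptyset$ for some $i$, choose $y\in D\setminus\{x_0\}$, which exists because (i) fails. Put $x_n:=x_0+(y-x_0)/n$, and take a continuous affine $\ell$ with $\ell(x_0)=0$ and $\ell(y)=1$. For each $c\in M_i$ there is $c'\in M_i$ with $c'(x_0)>c(x_0)$, so this sequence satisfies (B).

Put $t_n:=\pi(K_2(x_n)-b(x_n))$ in case (A), and $t_n:=\ell(x_n)$ in case (B). In both cases $t_n>0$. Let $\psi$ be the supremum of all continuous affine functions $d$ such that

$$d(x_0)\le1,\qquad d(x_n)\le t_n/n\quad(n\ge1).$$

Then $\psi$ is nonnegative, convex and lower semicontinuous, with $\psi(x_0)\le1$ and $\psi(x_n)\le t_n/n$. Moreover, for any continuous affine $d$,

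$$d(x_n)\le0\text{ for large }n\ \Longrightarrow\ \kappa d\le\psi\text{ for all small }\kappa>0.\tag{4.6}$$

In each case below, $F$ has domain $D\cap\operatorname{dom}\psi$ and belongs to $\Gamma_0(X,W_+)$.

*Construction in case* (A). Put $J:=K_2-b$, whose finite values lie in $\mathbb R^m_+$. Along a subsequence, $J(x_n)/t_n\to\bar y\ne0$. Take $v,w^*,u$ from Lemma 2.2(b). Choose $\theta\in(0,1)$ so small that $\pi':=\pi-\theta\pi(v)w^*$ has nonnegative coefficients, and define

$$F:=b+(1-\theta)J+(\theta\,w^*\circ J+\psi)v.$$

Then $(F-K_2)(x_n)/t_n\to-\theta u$, which gives (4.4).

Let $a\in\mathcal M(K_2)$. By (A), the affine function $d:=\pi'\circ(a-b)$ is nonpositive at $x_n$ for large $n$. So $\kappa d\le\psi$ for some $\kappa>0$. Since $\pi\circ J\ge0$ and $w^*\circ J\ge w^*\circ(a-b)$, we have

$$\pi\circ(F-a)\ge-d,\qquad w^*\circ(F-a)=w^*\circ(K_2-a)+\psi\ge\psi.$$

Hence $w^*+\kappa\pi\in(W_+^*)^\circ$ is nonnegative on the values of $F-a$. This gives (4.3).

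*Construction in case* (B). By Lemma 2.2(a), there is $u\in W_+\setminus\{0\}$ with $u_i=0$. Define

$$F:=K_2+\psi e-\ell u.$$

Then $(F-K_2)(x_n)/t_n\to-u$, which gives (4.4).

Let $a\in\mathcal M(K_2)$, let $c\in M_i$ be its $i$th coordinate, and take $c'$ and $\delta$ from (B). Since $e_i>0$, implication (4.6) gives $\kappa\in(0,1]$ with $\kappa(\delta\ell-c'+c)\le e_i\psi$. Therefore

$$F_i-c=g_i-c+e_i\psi\ge\kappa(g_i-c)+\kappa(\delta\ell-c'+c)\ge\kappa\delta\ell.$$

Also, $\pi\circ(F-a)\ge-\pi(u)\ell$. So the functional $y\mapsto\kappa\delta\pi(y)+\pi(u)y_i$, which belongs to $(W_+^*)^\circ$, is nonnegative on the values of $F-a$. This gives (4.3).

*Verification of* (4.5). If $M(x_0)=\emptyset$, then $\ell(x_0)=0$ and $\varepsilon=\psi(x_0)e\in W_+$.

Suppose that $M(x_0)\ne\emptyset$ and $x_n\to x_0$ weakly. Apply (A) or (B) to minorants that are exact at $x_0$, and let $n\to\infty$. In case (A) we get $J(x_0)=0$, so $\varepsilon=\psi(x_0)v\in W_+$. In case (B) we get $\ell(x_0)\le0$, so $\varepsilon=\psi(x_0)e-\ell(x_0)u\in W_+$.

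Finally, suppose that $(x_n)$ does not converge weakly to $x_0$. There is a continuous affine $d_0$ with $d_0(x_0)=1$ and $d_0(x_n)\le0$ for infinitely many $n$. Replace $F$ by $F+N\max\{d_0,0\}e$ with $N>0$. Property (4.3) is preserved by Lemma 2.1(b). Property (4.4) is preserved because $F$ is unchanged along a subsequence of $(x_n)$. For large $N$, property (4.5) holds as well. ∎

**Remark 4.1.** The implication (i)$\Rightarrow$(ii) uses neither $(\mathcal F)$ nor the restriction on $D$.

## 5. The Application to a Constrained DC Programming Problem

Let $X=\mathbb R^n$ and assume $(\mathcal F)$. Let $F,G:X\to W$ be $W_+$-convex, and let $S\subseteq X$ be convex. For $A\in L(X,W)$, consider the linearly perturbed problem

$$(Q_A)\qquad\min_{x\in S}\ \big(F(x)-G(x)-Ax\big).$$

Let $\delta^v_S$ be $0$ on $S$ and $+\infty_W$ elsewhere. A point $x_0\in S$ is properly $\varepsilon$-efficient for $(Q_A)$ exactly when $A\in\partial^p_\varepsilon(F+\delta_S^v-G)(x_0)$. For $\beta\ge0$, put

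$$N_\beta(S,x_0):=\{x^*\in X^*:x^*(x-x_0)\le\beta,\ \forall x\in S\}.$$

**Theorem 5.1.** *Fix $x_0\in S$ and $\varepsilon\in W$. If $x_0$ is properly $\varepsilon$-efficient for $(Q_A)$, then for all $\mu\in W_+$ and $B\in\partial^s_\mu G(x_0)$ there are $w^*\in(W_+^*)^\circ$ and $\alpha,\beta\ge0$ such that*

$$\alpha+\beta=w^*(\mu+\varepsilon),\qquad w^*\circ(A+B)\in\partial_\alpha(w^*\circ F)(x_0)+N_\beta(S,x_0).$$

*The converse holds for every $A$ if $G$ is piecewise affine. It holds for every $A$ outside a union of $n+1$ Lipschitz hypersurfaces if $S$ is bounded, or if $G$ is Lipschitz, or if $x_0$ is properly $\varepsilon$-efficient for at least one problem $(Q_{A_0})$.*

*Proof.* Take $K_1=F+\delta^v_S$ and $K_2=G$. By Lemma 2.1(a), $A+B\in\partial^p_{\mu+\varepsilon}K_1(x_0)$ if and only if

$$w^*\circ(A+B)\in\partial_\lambda(w^*\circ K_1)(x_0),\qquad\lambda=w^*(\mu+\varepsilon)\ge0,$$

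for some $w^*\in(W_+^*)^\circ$. The function $w^*\circ F$ is finite, convex and continuous. By the scalar sum rule [13, Section 2.8], the last subdifferential is the union of the sets $\partial_\alpha(w^*\circ F)(x_0)+N_\beta(S,x_0)$ over $\alpha,\beta\ge0$ with $\alpha+\beta=\lambda$. The stated condition therefore says that $A\in\mathcal R^p_\varepsilon$.

Necessity follows from Proposition 3.1, and the piecewise affine case from Theorem 4.1. For the other cases, Lemma 2.3(b) gives $(\mathcal H)$ and $\partial^s_0G(x_0)\ne\emptyset$. Since $G$ is Lipschitz on bounded sets, (C2) holds in the first two cases. The third case is (C1). Theorem 3.1(iii) completes the proof. ∎

The exceptional set cannot be omitted, and it may contain the unperturbed problem.

**Example 5.1.** Let $W=\mathbb R^2$, $W_+=\mathbb R^2_+$, $S=[-1,1]$, $F(x)=(1,x^4)$, $G(x)=(1+x^2,0)$, $x_0=0$ and $\varepsilon=0$. By the computations of Example 3.1, the condition of Theorem 5.1 holds for $A=0$, but $x_0$ is not properly efficient for $(Q_0)$. This problem is the parametric form, in the sense of [7, Section 5], of the fractional problem

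$$\min_{x^2-1\le0}\ \Big(\frac1{1+x^2},\ \frac{x^4}{1}\Big),$$

whose trade-off ratio $1/(x^2(1+x^2))$ at $x_0$ is unbounded. Hence the sufficiency assertions for $\sigma=p$ in [7, Theorems 4.2 and 5.1] also need an additional hypothesis.
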